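# The Price of Convexity in Structured Prediction with Approximate Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard guarantees for training a structured predictor hold when the decoder solves some problem exactly, such as a linear programming relaxation. Many decoders instead solve the original problem approximately. We determine how much is lost in passing from the second kind to the first. For models with $d$ nonnegative features, every $(1-\varepsilon)$-approximate decoder can be turned, as a black box, into an efficiently evaluable convex relaxation with gap $\tilde O(1+\sqrt{\varepsilon d})$. This is optimal up to logarithmic factors, and the gap tends to $1$ when $\varepsilon=o(1/d)$. A polynomial loss remains without the black box. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there is an explicit model with an efficient $(1-d^{-1/30})$-approximate decoder but no efficient convex relaxation of any kind with gap $d^{1/30}$. We derive consequences for approximation error and for perceptron training.

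## 1 Introduction

A linear structured model with weights $w\in\mathbf R^d$ labels an input $x$ with an output attaining

$$V_x(w)=\max_{y\in\mathcal Y(x)} w^{\mathsf T}\Phi(x,y).$$

When this maximization is too expensive, there are two remedies. One keeps the problem and solves it approximately, for instance by greedy or local search. The other changes the problem, by shrinking or relaxing the output space, and solves the new problem exactly.

Wu et al. [2017, footnote 2] distinguish these two paradigms in their analysis of learning errors. They describe a decoder by its approximation rate $\rho$, give a small example in which an approximate decoder fits the data better than the exact one, and propose a margin that depends on $\rho$. The second paradigm has an advantage of its own: its optimal score is convex in $w$, so the usual training methods keep their guarantees. With the first paradigm, these methods can fail [Kulesza and Pereira, 2007].

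It is therefore natural to ask whether the first paradigm is ever needed. Given a good approximate decoder, is there an equally good problem that can be solved exactly? We answer this as a function of the rate $\rho=1-\varepsilon$. Our main results are:

- For black-box decoders, the best gap of an efficiently evaluable convex relaxation is $1+\sqrt{\varepsilon d}$, up to logarithmic factors (Theorems 3 and 4). Convexity is asymptotically free when $\varepsilon=o(1/d)$. For a decoder that is within one percent of optimal, it can cost a factor of nearly $\sqrt d$.

- For explicitly given models, the cost can still be polynomial unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 5). The bound applies to every efficiently computable convex function, and so to all tractable linear, semidefinite and other convex relaxations. On the same model, an efficient approximate decoder has approximation error $0$ where any given tractable restriction of the model has error $1-o(1)$ (Corollary 6).

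We also show that the perceptron needs this convexity. Under mild conditions, it is compatible with a decoder if and only if the decoder is exact over its own range (Theorem 8).

## 2 Related Work

Kulesza and Pereira [2007] showed that an approximation guarantee does not make a decoder compatible with the perceptron of Collins [2002], and proved positive results for LP relaxations. Finley and Joachims [2008] and Martins et al. [2009] gave further support for training with relaxations. Fenchel–Young losses [Blondel et al., 2020] and perturbed optimizers [Berthet et al., 2020] obtain convex objectives from exact solutions of regularized or perturbed problems. Other methods keep an approximate decoder and change the learner [Kakade et al., 2009, Huang et al., 2012, Wu et al., 2017]. These works do not determine whether a good relaxation must exist.

The closest results come from mechanism design, where exactness over the range is used to obtain truthfulness. Dughmi and Roughgarden [2014] convert an FPTAS for a packing problem into a truthful-in-expectation FPTAS. This requires a solver of adjustable accuracy. Chawla et al. [2012] and Gergatsouli et al. [2019] prove polynomial losses for black-box transformations, the latter with exponent about $1/4$. Their transformations must return feasible solutions, which excludes relaxations, and their oracles are far from optimal on some inputs. Dughmi and Vondrák [2011] and Dobzinski and Vondrák [2012] separate approximation from truthfulness for submodular valuations. We borrow two ideas from these last papers: amplifying a small gap through a sequence of indistinguishable instances, and hiding a solution with a list-decodable code. To our knowledge, the published literature gives neither the dependence on $\varepsilon$ nor a separation from all convex relaxations for linear objectives.

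The factor $\sqrt d$ is familiar from approximation by ellipsoids [Goemans et al., 2009]. Approximately convex optimization [Belloni et al., 2015, Risteski and Li, 2016] seeks one near-minimizer of a nearly convex function. We instead need all answers to agree with a single convex function, as in local property reconstruction [Saks and Seshadhri, 2010]. Smoothing a function and adding a convex correction are standard devices. Our upper bound combines them with thresholding and subsampling to reach the square root.

## 3 Convexity Gap Analyses

Let $Z_x=\{\Phi(x,y):y\in\mathcal Y(x)\}$ be a finite subset of $\mathbf R^d_+$. We take weights in $\mathbf R^d_+$, so that scores are nonnegative and ratios are meaningful. We omit $x$ when it is fixed. The letters $c,C,C_1$ denote positive absolute constants.

**Definition 1.** A *decoder* is a Borel map $A$ that sends a weight vector to the feature vector of an output. It is a *$\rho$-approximation* if $A(w)\in Z$ and $w^{\mathsf T}A(w)\ge\rho V(w)$ for all $w\in\mathbf R^d_+$. It is *exact over its range* if $w^{\mathsf T}A(w)\ge w^{\mathsf T}A(w')$ for all $w,w'$.

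**Definition 2.** A *convex surrogate with gap $R$* is a convex function $F:\mathbf R^d_+\to\mathbf R$ with

$$V(w)/R\le F(w)\le V(w)\quad\text{for all }w.$$

A randomized algorithm *evaluates $F$ to accuracy $\eta$* if, for each $w$, its output is within $\eta V(w)$ of $F(w)$ with probability at least $1-\eta$.

This definition covers the usual sources of convex training objectives.

- *Restricted models.* The score of a $1/R$-approximation that is exact over its range is a maximum of linear functions, and hence a surrogate.
- *Relaxations.* If a relaxation has integrality gap at most $R$, its value divided by $R$ is a surrogate. Conversely, if $F$ is positively homogeneous and lower semicontinuous, then $RF$ is the value of the relaxation $\{z:w^{\mathsf T}z\le RF(w)\ \forall w\ge0\}\supseteq Z$.
- *Smoothed decoders.* Suppose a randomized decoder has rate $1/R$ in expectation, and its mean output $\bar A$ is the gradient of a convex potential. Then $\int_0^1w^{\mathsf T}\bar A(tw)\,dt$ is a surrogate. The integrand is monotone, so sampling on a grid evaluates it.

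### 3.1 Black-Box Decoders

Here an algorithm knows $d$ and $\varepsilon$, computes with real numbers, and sees the model only through calls to $A$. All proofs for Section 3 are in the supplementary material.

**Theorem 3.** *Let $0<\varepsilon\le1/2$. Every $(1-\varepsilon)$-approximation $A$ determines a positively homogeneous, lower semicontinuous convex surrogate $F$ with gap*

$$R\le\begin{cases}1+C(\varepsilon d)^{1/4}&\text{if }\varepsilon d\le1,\\ C\sqrt{\varepsilon d}\,\ln^{3/2}(e\varepsilon d)&\text{if }\varepsilon d\ge1.\end{cases}$$

*A single black-box algorithm evaluates $F$ to any accuracy $\eta$ with $\mathrm{poly}(d,1/\eta)$ calls and operations.*

No stability of $A$ is assumed. Its score may be discontinuous, while $F$ is exactly convex.

The construction averages the score over multiplicative noise and adds a convex term that cancels the remaining negative curvature. This alone gives a gap of order $\varepsilon d$. We then suppress weights below a threshold proportional to $K$, and keep each coordinate with probability $1/K$. Each step divides the correction by about $K$. Each also costs about $K$ in the gap, but these costs add rather than multiply. The balance is at $K\approx\sqrt{\varepsilon d}$.

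**Theorem 4.** *Let $d\ge3$ and $0<\varepsilon\le1/2$. Suppose that, for every $Z$ and every $(1-\varepsilon)$-approximation $A$, a black-box algorithm evaluates some convex surrogate $F_A$ with gap $R$ to accuracy $d^{-3}$, using at most $Q\ge1$ calls. Then*

$$R\ge c\sqrt{\frac{\varepsilon d}{\ln d\,\ln(Qd)}}.$$

For polynomial $Q$, the two theorems agree up to logarithmic factors for every $\varepsilon$. For constant $\varepsilon$, a gap of $d^{1/2-\gamma}$ requires $\exp(\tilde\Omega(d^{2\gamma}))$ calls.

The lower bound uses a martingale of weight vectors. By convexity, the expected value of a surrogate cannot decrease along it. After each step, we replace the model by one with a smaller optimum. The decoder uses its tolerance $\varepsilon$ to make this replacement undetectable from the current weights. The surrogate must be small at the end, so it was already small at the start.

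### 3.2 Explicit Models and Approximation Error

A designer of relaxations normally knows the whole model. The next theorem shows that this knowledge does not remove the polynomial loss.

**Theorem 5.** *There is a family of models with features in $\{0,1\}^d$ and inputs of length $\mathrm{poly}(d)$ such that:*

1. *Outputs are sets, subsets of feasible outputs are feasible, and feasibility has certificates checkable in polynomial time.*
2. *A deterministic polynomial-time decoder $h^-$ has rate at least $1-d^{-1/30}$ on every input in the input space.*
3. *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no family of convex surrogates with gap $d^{1/30}$ can be evaluated in randomized time polynomial in the length of $(x,w)$ and in $1/\eta$, even with polynomial advice.*

The input space is defined by a promise, which we do not claim can be checked efficiently. Both the decoder and the surrogate are required to work only on that space. We have not optimized the exponent.

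The *approximation error* of a decoder on a distribution is the infimum of its risk over $w$. Let the loss be the fraction of correct parts that are missed, $l(y,\hat y)=1-|y\cap\hat y|/|y|$.

**Corollary 6.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For the models of Theorem 5, consider any polynomial-time decoder that returns feasible outputs and is exact over its range on each input. For infinitely many $d$, there is a distribution on which its approximation error is at least $1-d^{-1/30}$, while that of $h^-$ is $0$.*

The example of Wu et al. [2017] compares one approximate decoder with exact inference. Corollary 6 separates one efficient approximate decoder from every tractable restriction of its model.

## 4 Training with Approximate Decoders

We first express the results in terms of the margin of Wu et al. [2017], $m_\rho(x,y,\hat y,w)=w^{\mathsf T}(\rho\Phi(x,y)-\Phi(x,\hat y))$. A surrogate with gap $R$ gives the convex loss $\ell(w)=RF_x(w)-w^{\mathsf T}\Phi(x,y)$, which satisfies

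$$\max_{\hat y}\big(-m_1(x,y,\hat y,w)\big)\le\ell(w)\le R\max_{\hat y}\big(-m_{1/R}(x,y,\hat y,w)\big).$$

Conversely, every convex loss between these bounds gives a surrogate with gap $R$. Theorems 3 and 4 therefore identify the margin parameter $1/R$ for which a black-box decoder supports such a loss.

The perceptron does not refer to a convex objective, so it might seem to allow more decoders. We show that it does not. Let $A$ be defined on all of $\mathbf R^d$. Call it *regular* if it has finite range, attains each value on a nonempty open set, and satisfies $A(tw)=A(w)$ for $t>0$.

An example is a pair $(X,z)$, where the matrix $X$ maps parameters $v$ to weights $Xv$, and $z$ is the correct feature vector. On a mistake, the perceptron adds $X^{\mathsf T}(z-A(Xv))$ to $v$.

**Definition 7.** A finite sample $\{(X_i,z_i)\}$ is *algorithmically separable* if there is a $v^*$ such that $A=z_i$ in a neighborhood of $X_iv^*$ for every $i$. The decoder is *compatible* if the perceptron makes finitely many mistakes on every such sample, from every starting point.

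**Theorem 8.** *A regular decoder is compatible if and only if it is exact over its range.*

*Proof.* Sufficiency is the usual argument [Collins, 2002, Kulesza and Pereira, 2007]. The vector $z_i$ is optimal in the range throughout a neighborhood of $X_iv^*$, so it is strictly optimal at $X_iv^*$. By finiteness, there is a $\gamma>0$ such that every update $\Delta$ has $v^{*\mathsf T}\Delta\ge\gamma$. Updates are bounded, and exactness gives $v^{\mathsf T}\Delta\le0$. Thus $v^{*\mathsf T}v$ grows linearly in the number $t$ of mistakes while $\|v\|=O(\sqrt t)$, which bounds $t$.

For necessity, suppose some $z'$ in the range has $w^{\mathsf T}u>0$, where $u=z'-A(w)$. The matrix

$$P=\frac{ww^{\mathsf T}}{w^{\mathsf T}u}+I-\frac{uu^{\mathsf T}}{\|u\|^2}$$

is positive definite and satisfies $Pu=w$. Put $X=P^{1/2}$. Since $X$ is invertible, the single example $(X,z')$ is algorithmically separable. Starting from $v_0=X^{-1}w$, induction gives $Xv_t=(1+t)w$. The prediction is therefore $A(w)\ne z'$ forever. $\square$

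The score of a regular compatible decoder is thus convex, and the lower bounds of Section 3 apply to it. They do not apply to learners that modify the update or adapt the decoder during training.

## 5 Conclusion

We showed that turning a $(1-\varepsilon)$-approximate decoder into a convex relaxation costs a factor of $\tilde\Theta(1+\sqrt{\varepsilon d})$ in the black-box setting, and can cost a polynomial factor for explicit models. Approximate decoders therefore cannot in general be replaced by relaxations, which gives a reason to design learners for them directly. Three questions remain open: the optimal exponent for explicit models, whether the promise in Theorem 5 can be removed, and the corresponding law for signed features and weights.

---

# Supplementary Material

## 1 Proofs

We write $\circ$ for the coordinatewise product, $\mathbf 1_S$ for an indicator vector, $e_i$ for a coordinate vector, and $w(S)=\sum_{i\in S}w_i$. On $\mathbf R^d_+$, the function $V$ is convex, positively homogeneous, subadditive and nondecreasing.

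### 1.1 Proof of Theorem 3

Let $\tilde V(w)=w^{\mathsf T}A(w)$, so that $(1-\varepsilon)V\le\tilde V\le V$. A coordinate with $\tilde V(e_i)=0$ vanishes on $Z$, and we delete it. We first find a scale for each coordinate by approximating the Nash bargaining point of $\operatorname{conv}Z$.

**Claim 1.** *With $O(d\ln 2d)$ calls, one can deterministically find a positive vector $\sigma$ such that*

$$V(\sigma)\le1,\qquad \sum_iw_i/\sigma_i\le4d\,V(w)\quad\text{for all }w\ge0.$$

*Proof.* Start with $p=\frac1d\sum_iA(e_i)$, so that $p_i\ge V(e_i)/(2d)$. Let $z=A(1/p)$, with the reciprocal taken coordinatewise. If $\sum_iz_i/p_i>2d$, replace $p$ by $(dp+z)/(d+1)$ and repeat. Each replacement multiplies $\prod_ip_i$ by

$$(1+1/d)^{-d}\prod_i\Big(1+\frac{z_i}{dp_i}\Big)\ge 3/e>1.$$

Since $p\in\operatorname{conv}Z$, we always have $p_i\le V(e_i)$. The process therefore stops after $O(d\ln2d)$ steps, with $V(1/p)\le4d$. Set $\sigma=1/(4dp)$ and use $w^{\mathsf T}p\le V(w)$. $\square$

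Let $\xi_1,\xi_2,\dots$ be independent with density $f(t)\propto t^4(1-t)^4$ on $[0,1]$.

**Claim 2.** *Let $H:\mathbf R^n\to\mathbf R$ be measurable and locally bounded, and let $\bar H(a)=\mathbf E H(a-\delta\xi)$. Then $\bar H$ is twice continuously differentiable. If $|H|\le b$ on $a-[0,\delta]^n$, then*

$$|\partial_i\bar H(a)|\le Cb/\delta,\qquad |u^{\mathsf T}\nabla^2\bar H(a)u|\le Cb\|u\|_2^2/\delta^2.$$

*Proof.* The variables $\alpha_i=(f'/f)(\xi_i)$ and $\beta_i=(f''/f)(\xi_i)$ have mean zero and finite variance. Differentiating the convolution kernel gives $\partial_i\bar H(a)=\delta^{-1}\mathbf E[H(a-\delta\xi)\alpha_i]$ and

$$u^{\mathsf T}\nabla^2\bar H(a)u=\delta^{-2}\,\mathbf E\Big[H(a-\delta\xi)\Big(2\sum_{i<j}u_iu_j\alpha_i\alpha_j+\sum_iu_i^2\beta_i\Big)\Big].$$

The summands in parentheses are pairwise orthogonal, so their sum has second moment $O(\|u\|_2^4)$. Cauchy–Schwarz gives both bounds. $\square$

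**The smoothed score.** Fix $K\ge1$ and $0<\delta\le1$, to be chosen later, and put $L=1+\ln K$. Define

$$s(t)=\ln(1+e^t/K),\qquad \theta_i=\delta K\sigma_i,\qquad \chi_i(w)=\theta_i\,s(w_i/\theta_i).$$

The function $s$ is positive and convex, and $t-\ln K\le s(t)\le t+1/K$ for $t\ge0$. Hence $w-\delta K\ln K\,\sigma\le\chi(w)\le w+\delta\sigma$, and

$$V(w)-\delta K\ln K\le V(\chi(w))\le V(w)+\delta.\tag{1}$$

Let $S$ contain each coordinate independently with probability $1/K$, independently of $\xi$. Put $\zeta_i=\mathbf 1[i\in S]\,e^{-\delta\xi_i}$, and define

$$g(w)=\mathbf E\,V(\zeta\circ\chi(w)),\qquad \tilde g(w)=\mathbf E\,\tilde V(\zeta\circ\chi(w)),\qquad m(w)=\max_iw_i\tilde V(e_i).$$

Both $g$ and $m$ are convex, and $m\le V$. Jensen's inequality and monotonicity give

$$e^{-\delta}V(\chi)/K\le g\le V(\chi),\qquad (1-\varepsilon)g\le\tilde g\le g.\tag{2}$$

Let $D=\{w\ge0:g(w)\le6,\ m(w)\le6\}$, a convex set containing $0$. The correction term is

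$$\Psi(w)=\frac{C_1\varepsilon}{K\delta^2}\sum_i\psi(w_i/\theta_i),\qquad \psi(t)=4L^2\big(t/L-\ln(1+t/L)\big).$$

**Claim 3.** *If $C_1$ is large enough, $\tilde g+\Psi$ is convex on $D$.*

*Proof.* Let $\phi=\ln s$. With $v=e^t/K$, we have $s'=v/(1+v)$ and $s''=v/(1+v)^2$. Thus $0\le ss''\le(s')^2$, which gives $|\phi''|\le(\phi')^2$.

Also $\phi'\le1$ everywhere, and $\phi'(t)\le1/s(t)\le1/(t-L+1)$ for $t\ge L$. Together these give

$$\phi'(t)^2\le\frac{4L^2}{(t+L)^2}=\psi''(t)\qquad(t\ge0).\tag{3}$$

For fixed $S$, apply Claim 2 to $H_S(a)=(\tilde V-V)(\mathbf 1_S\circ e^a)$, viewed as a function of the coordinates in $S$. We have $\tilde g-g=\mathbf E_S\bar H_S(\ln\chi)$. At $a=\ln\chi$ we may take $b=\varepsilon V(\mathbf 1_S\circ\chi)$. By the chain rule and $|\phi''|\le(\phi')^2$, the second derivative in any direction $u$ satisfies

$$|\partial_u^2(\tilde g-g)(w)|\le\frac{C\varepsilon}{\delta^2}\sum_i\phi'(w_i/\theta_i)^2\,\frac{u_i^2}{\theta_i^2}\;\mathbf E\big[\mathbf 1[i\in S]\,V(\mathbf 1_S\circ\chi)\big].$$

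For $w\in D$, subadditivity bounds the last expectation by

$$\frac1K\Big(\mathbf E V(\mathbf 1_S\circ\chi)+\chi_iV(e_i)\Big)\le\frac{e\,g(w)+2m(w)+1}{K}\le\frac{30}K.$$

Here we used $\chi_i\le w_i+\sigma_i$ and $\sigma_iV(e_i)\le V(\sigma)\le1$. By (3), the function $\tilde g-g+\Psi$ has a positive semidefinite Hessian on $D$ when $C_1$ is large. Adding the convex function $g$ proves the claim. $\square$

**The surrogate.** Since $0\le\psi(t)\le4Lt$, Claim 1 gives

$$0\le\Psi\le\kappa V,\qquad \kappa=\frac{16C_1\varepsilon dL}{K^2\delta^3}.$$

Let $G=\max(\tilde g+\Psi,m)$. This function is continuous, is convex on $D$, exceeds $3$ outside $D$, and has $G(0)\le1$. Therefore $W=\{w\ge0:G(w)\le2\}$ is closed and convex. By (1) and (2),

$$(1-\varepsilon)e^{-\delta}\big(V/K-\delta\ln K\big)\le G\le\delta+(1+\kappa)V.$$

It follows that $\{V\le c_-\}\subseteq W\subseteq\{V\le c_+\}$, where

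$$c_-=\frac{2-\delta}{1+\kappa},\qquad c_+=K\Big(\frac{2e^\delta}{1-\varepsilon}+\delta\ln K\Big).$$

Define $F(w)=c_-\inf\{t>0:w/t\in W\}$. This is convex, positively homogeneous and lower semicontinuous, and it is a surrogate with gap $c_+/c_-$.

If $\varepsilon d\le1$, take $K=1$ and $\delta=(\varepsilon d)^{1/4}$. Then $\kappa=O(\delta)$, and the gap is $1+O(\delta)$.

If $\varepsilon d\ge1$, take $\delta=1$ and $K=\sqrt{\varepsilon d\ln(e\varepsilon d)}$. Then $L\le\ln(e\varepsilon d)$ and $\kappa=O(1)$, and the gap is $O(KL)$.

**Evaluation.** For $w\ne0$, let $t^*=c_-/F(w)$, so that $G(t^*w)=2$. Convexity on $D$, the bound $G(0)\le1$, and the bound $G>3$ outside $D$ imply, for $0<\eta\le1$,

$$G(tw)\le2-\eta\ \text{ if }t\le(1-\eta)t^*,\qquad G(tw)\ge2+\eta\ \text{ if }t\ge(1+\eta)t^*.$$

The functions $\Psi$ and $m$ are explicit. By (2), $\tilde g$ is the mean of a variable in $[0,V(\chi)]$, and this mean is at least $V(\chi)/(2eK)$. So $O(K\eta^{-2}\ln(1/\beta))$ calls estimate $G$ to relative error $\eta/4$ with failure probability $\beta$. This suffices to distinguish the two cases above.

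One call at $w$ locates $t^*$ within a factor $2c_+/c_-$. Bisection then finds it within a factor $1\pm O(\eta)$ in $O(\ln(2d/\eta))$ steps. A union bound over these steps and a rescaling of $\eta$ complete the proof. $\square$

### 1.2 A Martingale Lemma

Both lower bounds use the following lemma. An instance $x$ is a model with a black-box decoder in Section 1.3, and an input string in Section 1.4.

**Lemma 9.** *Let $(x_j,w_j)$, $0\le j\le T$, be finitely supported random pairs with $\mathbf E[w_{j+1}\mid x_j,w_j]=w_j$. Suppose $V\le M$ at all pairs $(x_j,w_j)$ and $(x_j,w_{j+1})$. Let $F_x$ be convex with $0\le F_x\le V_x$, and let $\hat F$ be an evaluation to accuracy $\eta$, clipped to $[0,M]$. If*

$$\big|\mathbf E\hat F(x_j,w_{j+1})-\mathbf E\hat F(x_{j+1},w_{j+1})\big|\le\eta M\quad\text{for all }j<T,\tag{4}$$

*then $\mathbf EF_{x_0}(w_0)\le\mathbf EV_{x_T}(w_T)+5T\eta M$.*

*Proof.* At each of these pairs, the mean of $\hat F$ is within $2\eta M$ of $F$. Jensen's inequality and (4) give

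$$\mathbf EF_{x_j}(w_j)\le\mathbf EF_{x_j}(w_{j+1})\le\mathbf EF_{x_{j+1}}(w_{j+1})+5\eta M.$$

Sum over $j$ and use $F\le V$. $\square$

### 1.3 Proof of Theorem 4

Set

$$p=\lceil(\ln d)/\varepsilon\rceil,\qquad r=24p\ln(Qd^4),\qquad \mu=\sqrt{r/d},\qquad\lambda_j=(1-\varepsilon/2)^j.$$

We show that $R\ge\sqrt{d/r}/73$, which implies the theorem. This is trivial if $r>d/4$, so assume $\mu\le1/2$.

**The instances.** Every model contains the *base vectors* $16\mu\mathbf 1+re_i$, $i\in[d]$. Their best score is

$$b(w)=16\mu\|w\|_1+r\|w\|_\infty.$$

Let $O[B,\lambda]$ be the decoder that returns $\lambda\mathbf 1_B$ if $\lambda w(B)>b(w)$, and the first best base vector otherwise.

Let $B_0$ contain each coordinate independently with probability $\mu$. For $j=0,\dots,p$, color the elements of $B_j$ independently and uniformly with $p$ colors. Call the classes $D_{j,1},\dots,D_{j,p}$. Draw a fresh uniform color $z_j$, and put $B_{j+1}=B_j\setminus D_{j,z_j}$. Define

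$$w_j=(1-1/p)^{-j}\mathbf 1_{B_j},\qquad O_j=O[B_j,\lambda_j].$$

The decoder $A_j$ depends on $B_j$ and its coloring, but not on $z_j$. On a query $w$, call a color $z$ *light* if $w(D_{j,z})<w(B_j)/(2p)$. If there is no light color, set $A_j(w)=O_j(w)$. Otherwise take the first light color $z$, and set

$$A_j(w)=O[B_j\setminus D_{j,z},\lambda_{j+1}](w).$$

The instance $x_j$ has decoder $A_j$. Its feature vectors are the base vectors, $\lambda_j\mathbf 1_{B_j}$, and all $\lambda_{j+1}\mathbf 1_{B_j\setminus D_{j,z}}$. Thus $V_{x_j}(w)=\max(b(w),\lambda_jw(B_j))$.

The rate of $A_j$ is at least $(1-\varepsilon/2)(1-1/(2p))\ge1-\varepsilon$. The martingale condition holds because $z_j$ is uniform and independent of $(x_j,w_j)$.

**Indistinguishability.** We use the Chernoff bounds for a sum $X$ of independent variables in $[0,a]$:

$$\mathbf P(X<\mathbf EX/2)\le e^{-\mathbf EX/(8a)},\qquad \mathbf P(X>2t)\le e^{-t/(3a)}\ \text{ for }t\ge\mathbf EX.$$

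Put $\beta=p\,e^{-r/(24p)}$. All decoders agree at $w=0$, so we consider $w\ne0$.

**Claim 4.** *Given $B_j$, every fixed $w$ satisfies $\mathbf P(A_j(w)\ne O_j(w))\le\beta$.*

*Proof.* If $w(B_j)\le b(w)$, both decoders return the same base vector. Otherwise $w(B_j)>r\|w\|_\infty$, and each color is light with probability at most $e^{-r/(8p)}$. $\square$

**Claim 5.** *Given $B_{j+1}$, every fixed $w$ satisfies $\mathbf P(A_j(w)\ne O_{j+1}(w))\le\beta$.*

*Proof.* Condition also on $z_j$, and write $B=B_{j+1}$ and $D=D_{j,z_j}$. Coordinates outside $B$ belong to $D$ independently, each with probability at most $2\mu/p$. Elements of $B$ have independent uniform colors among the other $p-1$.

We have $\mathbf Ew(D)\le b(w)/(8p)$. Hence $w(D)\le b(w)/(4p)$, except with probability $e^{-r/(24p)}$. If this bound holds and $w(B)\le b(w)/2$, then $w(B_j)\le b(w)$, and both decoders return the same base vector.

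Suppose instead that $w(B)>b(w)/2$. The same bound gives $w(D)<w(B)/(2p)$, so $z_j$ is light. It also gives

$$\frac{w(B_j)}{2p}\le\frac{w(B)}{2p}\Big(1+\frac1{2p}\Big)\le\frac{w(B)}{2(p-1)}.$$

Another color can then be light only if its weight is below half its mean. For each color, this has probability at most $e^{-r/(16p)}$. If none of these exceptional events occurs, $z_j$ is the only light color, and $A_j(w)=O_{j+1}(w)$. $\square$

Fix $B_{j+1}$ and the coins of the algorithm. Its run on input $w_{j+1}$ against $O_{j+1}$ makes a fixed list of at most $Q$ queries. (We stop it after $Q$ queries if necessary.) By Claim 5, and by Claim 4 at index $j+1$, both $A_j$ and $A_{j+1}$ answer the whole list as $O_{j+1}$ does, except with probability $2Q\beta=2p/d^4\le d^{-3}$. This proves (4) with $\eta=d^{-3}$.

**The gap.** For $j\le p$ we have $\|w_j\|_\infty\le4$. We can therefore apply Lemma 9 with $T=p$ and $M=33d$. Since $p\le r/24\le d/96$, we have $5T\eta M\le1$. Also $\lambda_p\le d^{-1/2}\le\mu$ and $\mathbf E|B_p|\le\mu d$. Thus

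$$\frac{\mu d}R\le\mathbf EF_{x_0}(w_0)\le4\big(16\mu^2d+r+\lambda_p\mu d\big)+1\le73r.$$

Since $\mu d=\sqrt{rd}$, the bound follows. $\square$

### 1.4 Proof of Theorem 5 and Corollary 6

**The code.** We concatenate a Reed–Solomon code with pairwise independent hashing, in the spirit of extractor codes [Ta-Shma and Zuckerman, 2004].

Let $q$ be a large power of two, $\Sigma=\mathbf F_2^{\log_2q}$, and $\mathbf F$ the field with $16q^6$ elements. Fix a surjective $\mathbf F_2$-linear map $\pi:\mathbf F\to\Sigma$. Put

$$I=\mathbf F\times\mathbf F\times\Sigma,\qquad N=|I|,\qquad \Omega=I\times\Sigma.$$

For $s\in\{0,1\}^q$, let $P_s$ be the polynomial of degree less than $q$ with coefficient vector $s$. For $z\in\Sigma$, define

$$\Gamma(s,z)=\big\{\big((\alpha,\beta,\zeta),\ \pi(\beta P_s(\alpha))+\zeta+z\big):(\alpha,\beta,\zeta)\in I\big\},\qquad\Gamma(s)=\Gamma(s,0).$$

For fixed $s$, the $q$ sets $\Gamma(s,z)$ partition $\Omega$. Each *column* $I\times\{z\}$ meets $\Gamma(s)$ in exactly $N/q$ points.

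**Claim 6.** *Given a rational $f:\Omega\to[0,1]$, one can list in polynomial time all $s$ with*

$$\Big|\frac{f(\Gamma(s))}N-\frac{f(\Omega)}{|\Omega|}\Big|>\frac1q.$$

*Proof.* On functions of $(\beta,\zeta,z)$, use the inner product that averages over $\beta,\zeta$ and sums over $z$. For $v\in\mathbf F$, let $E_v=\mathbf 1[z=\pi(\beta v)+\zeta]-1/q$. These functions are pairwise orthogonal and have norm at most $1$.

The restriction $f_\alpha$ of $f$ to a fixed $\alpha$ has squared norm at most $q$. Mark $(\alpha,v)$ if $|\langle f_\alpha,E_v\rangle|>1/(2q)$. By Bessel's inequality, at most $4q^3|\mathbf F|=64q^9$ pairs are marked.

The difference in the claim is the average over $\alpha$ of $\langle f_\alpha,E_{P_s(\alpha)}\rangle$, and each term has absolute value at most $1$. If the difference exceeds $1/q$ in absolute value, $P_s$ must pass through more than $|\mathbf F|/(2q)=8q^5$ marked pairs.

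Given $n_0$ distinct points of $\mathbf F^2$, the algorithm of Guruswami and Sudan [1999] lists all polynomials of degree at most $k$ that pass through more than $\sqrt{kn_0}$ of them, in time $\mathrm{poly}(n_0,|\mathbf F|)$. It applies because $\sqrt{q\cdot64q^9}=8q^5$. $\square$

Call a subset of $\Omega$ *free* if it has at most $2N/q$ elements outside some column. A free set of maximum weight can be found by trying each column.

**Claim 7.** *Given rational $w\in\mathbf R_+^\Omega$, one can compute in polynomial time a list $\mathcal L$ such that, for every $s\notin\mathcal L$, the weight $w(\Gamma(s))$ is at most the maximum weight of a free set.*

*Proof.* Let $H$ consist of the $2N/q$ heaviest elements, and let $\tau$ be the least weight in $H$. If $\tau=0$, the empty list works. Otherwise put $\bar w=\min(w,\tau)$ and $E=w(\Omega)-\bar w(\Omega)$. Apply Claim 6 to $\bar w/\tau$. Every unlisted $s$ has

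$$w(\Gamma(s))\le E+\bar w(\Omega)/q+\tau N/q.$$

The union of $H$ with a uniformly random column is free. Its mean weight is $E+\bar w(\Omega)/q+\tau|H|(1-1/q)$, which is at least as large. $\square$

**The model.** An input consists of Boolean formulas $\varphi_a$ for $a\in\Omega$, together with formulas $\psi_1,\dots,\psi_q$. Each has an encoding of length $q$, and its assignments are padded to $q$ bits.

Call $S\subseteq\Omega$ *small* if $|S|\le|\Omega|/q$, and *large* otherwise. Say that $S$ *avoids* $\psi_j$ if $S\cap\Gamma(u,z)=\emptyset$ for some $z$ and some satisfying assignment $u$ of $\psi_j$.

For large $S$, let $\nu(S)$ be the number of indices $j$ such that $S$ avoids $\psi_j$. For small $S$, let $\nu(S)=0$. We can compute $\nu(S)$ in polynomial time: for large $S$, Claim 6 applied to the $q$ shifts of $\mathbf 1_S$ finds every pair $(u,z)$ with $S\cap\Gamma(u,z)=\emptyset$.

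Set $\rho=1-(\log_2q)/q$, $k_0=N$ and $k_{j+1}=\lceil\rho k_j\rceil$. This sequence is nonincreasing, and

$$k_q\le\rho^qN+1/(1-\rho)\le2N/q.$$

An output is a family $y=(y_a)_{a\in\Omega}$ of subsets of $\Omega$, called its *blocks*. Its feature vector is its indicator in $\Omega\times\Omega$, so $d=|\Omega|^2=2^{16}q^{28}$.

A *certificate* for $y$ is a set $S\subseteq\Omega$, with a satisfying assignment $s_a$ of $\varphi_a$ for each $a\in S$, such that every block meets one of these conditions:

- $y_a$ is free;
- $a\in S$, $y_a\subseteq\Gamma(s_a)$ and $|y_a|\le k_{\nu(S)}$.

The output is feasible if it has a certificate. This proves part 1.

Let $U=\{a:\varphi_a\text{ is satisfiable}\}$. The input space consists of the inputs for which $U$ avoids all but at most one of the satisfiable $\psi_j$. A subset of $U$ avoids every formula that $U$ avoids. Consequently,

$$|\nu(S)-\nu(S')|\le1\quad\text{for all large }S,S'\subseteq U.\tag{5}$$

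**The decoder.** In each block $a$, compute the best free weight $f_a$ and the list of Claim 7. Let $S$ be the set of blocks whose list contains a satisfying assignment of $\varphi_a$.

For $a\in S$, let $g_a(k)$ be the best weight among free sets and subsets of $\Gamma(s)$ of size at most $k$, where $s$ ranges over the listed satisfying assignments. For $S'\subseteq S$, put

$$J(S',k)=\sum_{a\in S'}g_a(k)+\sum_{a\notin S'}f_a.$$

This is nondecreasing in both arguments. Keeping the heaviest elements in each block shows that $J(S',k')\ge(k'/k)J(S',k)$ for $k'\le k$.

The decoder returns the better of two feasible outputs. The first attains the maximum of $J(S',N)$ over small $S'\subseteq S$, found by sorting the gains $g_a(N)-f_a$. The second attains $J(S,k_{\nu(S)})$.

Let $S^*$ be the set in a certificate of an optimal output. By Claim 7, a block that uses an unlisted assignment contributes at most $f_a$. Hence

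$$V_x(w)\le J(S\cap S^*,k_{\nu(S^*)}).$$

If $S\cap S^*$ is small, the first output is optimal. Otherwise $S$ and $S^*$ are large subsets of $U$. By (5), $k_{\nu(S)}\ge\rho k_{\nu(S^*)}$, so the second output has rate $\rho$. Since $\rho\ge1-d^{-1/30}$ for large $q$, this proves part 2.

**Hard formulas.** The next claim is a standard use of the minimax theorem; see Lipton and Young [1994].

**Claim 8.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every constant $t$ and infinitely many powers of two $q$, there are distributions $\mathcal D^0$ on unsatisfiable formulas and $\mathcal D^1$ on satisfiable formulas of length $q$ that no circuit of size $q^t$ distinguishes with advantage above $q^{-t}$.*

*Proof.* Consider the game in which one player chooses an unsatisfiable $\varphi^0$ and a satisfiable $\varphi^1$. The other chooses a circuit $\mathcal C$ of size at most $q^t$, or its negation, and receives $\mathcal C(\varphi^1)-\mathcal C(\varphi^0)$.

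If the value is at most $q^{-t}$, take the marginals of an optimal strategy of the first player. Otherwise, some distribution on circuits separates all satisfiable from all unsatisfiable formulas by $q^{-t}$ in acceptance probability. By Hoeffding's inequality and a union bound, a threshold of $O(q^{2t+1})$ sampled circuits then decides satisfiability at length $q$. If this happened for all large powers of two, padding would give $\mathrm{NP}\subseteq\mathrm{P/poly}$. $\square$

**The martingale.** Let $F_x$ be any efficiently evaluable family of convex functions with $0\le F_x\le V_x$. Take the distributions of Claim 8, with $t$ chosen below.

Independently draw $\varphi_a^b$ and $\psi_j^b$ from $\mathcal D^b$ for all $a$, $j$ and $b\in\{0,1\}$. Draw independent uniform $z_1,\dots,z_q\in\Sigma$. Let $s_a$ and $u_j$ be the first satisfying assignments of $\varphi^1_a$ and $\psi^1_j$. Put

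$$U_0=\Omega,\qquad U_j=U_{j-1}\setminus\Gamma(u_j,z_j),\qquad w_j=(1-1/q)^{-j}\sum_{a\in U_j}\mathbf 1_{\{a\}\times\Gamma(s_a)}.$$

For $0\le j\le q$, the input $x_j$ uses $\varphi^1_a$ for $a\in U_j$ and $\varphi^0_a$ elsewhere. It uses $\psi^1_i$ for $i\le j+1$ and $\psi^0_i$ for the remaining $i$. It belongs to the input space because $U_j$ avoids the first $j$ formulas $\psi_i$.

The shift $z_{j+1}$ is independent of all formulas and earlier shifts, and it removes each element with probability $1/q$. Hence $\mathbf E[w_{j+1}\mid x_j,w_j]=w_j$.

Let $n=|\Omega|N$. We apply Lemma 9 with $T=q$, $M=4n$ and $\eta=1/(20qn)$. The bound $V\le M$ holds because $\|w_j\|_1\le4n$.

To check (4), condition on $\psi_i^1$ and $z_i$ for $i\le j+1$. This fixes $U_j$ and $U_{j+1}$. Condition also on all draws shared by $x_j$ and $x_{j+1}$, which fixes $w_{j+1}$. The remaining positions are the $\varphi_a$ with $a\in U_j\setminus U_{j+1}$, and $\psi_{j+2}$ if it exists. In each input, these at most $|\Omega|+1$ positions hold independent draws from $\mathcal D^0$ or $\mathcal D^1$.

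Now consider the test that accepts with probability $\hat F/M$. Up to exponentially small rounding, it is a randomized circuit whose size is a fixed polynomial in $q$, independent of $t$. If (4) failed, switching the positions one at a time and fixing all other randomness would give a circuit that distinguishes $\mathcal D^0$ from $\mathcal D^1$ with advantage at least $\eta/(2|\Omega|+2)$. This contradicts Claim 8 when $t$ is large enough.

**The two ends.** In $x_q$, the set $S$ of any certificate is contained in $U_q$. So either $S$ is small or $\nu(S)=q$. A free block meets $\Gamma(s_a)$ in at most $3N/q$ elements, and $k_q\le2N/q$. Thus all but at most $|\Omega|/q$ blocks of a feasible output meet their $\Gamma(s_a)$ in at most $3N/q$ elements. It follows that

$$V_{x_q}(w_q)\le4\Big(|\Omega|\frac{3N}q+\frac{|\Omega|}qN\Big)=\frac{16n}q.$$

Lemma 9 now gives

$$\mathbf EF_{x_0}(w_0)\le16n/q+1\le17n/q.\tag{6}$$

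In $x_0$, the output $y^*=(\Gamma(s_a))_{a\in\Omega}$ is feasible because $\nu(\Omega)=0$. Hence $V_{x_0}(w_0)=n$. By (6), the gap of $F$ is at least $q/17$, which exceeds $d^{1/30}$ for large $q$. This proves part 3. $\square$

**Approximation error.** Let $A$ be a decoder as in Corollary 6. Apply (6) to $F_x(w)=\max_zw^{\mathsf T}z$, where $z$ ranges over the outputs of $A$ on $x$. One call to $A$ evaluates this function.

Fix an outcome with $F_{x_0}(w_0)\le17n/q$, and take the distribution concentrated on $(x_0,y^*)$. Since $w_0$ is the indicator of $y^*$, every output of $A$ contains at most $17n/q$ of the $n$ elements of $y^*$. Its loss is therefore at least $1-17/q\ge1-d^{-1/30}$ for every weight vector.

Now run $h^-$ at $w_0$. In each block, $\Gamma(s_a)$ has weight $N>f_a$, so Claim 7 lists $s_a$. Thus $S=\Omega$, and the second output of the decoder has score $n$. The only feasible output with this score is $y^*$. Hence $h^-(x_0,w_0)=y^*$, and its approximation error is $0$. $\square$
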